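# Learning closed rewriting systems without counter-examples

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm LARS of Eyraud, de la Higuera and Janodet identifies the languages of closed delimited string-rewriting systems (DSRS's) from examples and counter-examples. We ask what the counter-examples are worth. We first show that they are not needed: a polynomial-time algorithm identifies every closed language from positive examples alone, and converges to its smallest closed system. Given a bound on the width of the rules, the same algorithm identifies the language of every hybrid DSRS, Church-Rosser or not. On this larger class, the worst-case length of the examples it needs is optimal, even among learners that receive counter-examples. We then show that, on particular closed targets, counter-examples shorten the data by more than any computable function, and that no learner of either kind has characteristic samples of computably bounded size. The same construction shows that closedness is undecidable and that LARS learns languages that are not context-free, contrary to a conjecture of its authors.

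**Keywords** Learning from positive data · Rewriting systems · Characteristic samples

## 1. Introduction

In most applications of grammatical inference, strings of the target language are easy to collect and counter-examples are not. Gold (1967) proved that the difference matters: no class containing all the finite languages and an infinite one can be identified from positive data.

One line of research looks for finiteness conditions that avoid this obstacle (Angluin, 1980; Wright, 1989). It reaches expressive classes, such as the context-sensitive grammars with a bounded number of rules (Shinohara, 1994), but its general learners enumerate hypotheses. A second line obtains efficient algorithms by assuming that substrings that share one context share all of them (Clark & Eyraud, 2007). A third gives up non-terminals. Some classes of pure context-free grammars can be inferred from positive data (Tanida & Yokomori, 1994; Koshiba, Mäkinen, & Takada, 2000), and Martinek (1998) shows how to assign a pure grammar with non-shortening productions to a language that has one.

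Eyraud, de la Higuera and Janodet (2007) describe a language as the set of strings that a rewriting system reduces to a fixed string. Their algorithm LARS accepts a rule unless it merges an example with a counter-example. It identifies the *closed* systems in polynomial time, but not from polynomial data. Černo (2012) identifies the related clearing restarting automata, again from both kinds of examples, and proves that finding a consistent automaton of bounded width is NP-hard.

In this paper we ask whether closed languages need counter-examples at all. LARS certainly does, since without them it erases every letter. Consider, however, the sample

\[\{\lambda,\ ab,\ a^2b^2,\ a^3b^3,\ a^4b^4,\ a^7b^7\}.\]

If we knew that it was complete below length 10, every absent string shorter than 10 would be a counter-example. Using absence as evidence is an old idea (see Potashnik, 2023, for a recent use). The difficulty is that the learner is not told where completeness stops. We show that this length can be computed exactly from the sample, given a bound on the width of the rules. We also show that, for a closed language, any three of its strings provide such a bound.

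Sections 2 and 3 give the definitions and the bound on the width. The algorithm is described in Section 4 and proved correct in Section 5. Section 6 measures the data that counter-examples can save. It also settles the questions on decidability and context-freeness that Eyraud et al. left open.

## 2. Learning languages

Let \(\Sigma\) be a finite ordered alphabet and \(\lambda\) the empty string. Strings are compared in the length-lexicographic order \(\lhd\). For a language \(L\), we write \(L^{\le d}\) for the set of its strings of length at most \(d\). The minimum of an empty set of lengths is \(\infty\).

A *sample* of \(L\) is a pair of finite sets \(S_+\subseteq L\) and \(S_-\subseteq\Sigma^*\setminus L\). Its size is the sum of \(|w|+1\) over its strings. It is *positive* if \(S_-=\emptyset\), and is then identified with \(S_+\). A *learner* maps samples to representations of languages.

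**Definition 1 (Identification).** A sample \(CS\) of \(L\) is *characteristic* for a learner if the learner returns a representation of \(L\) on every sample of \(L\) that contains \(CS\). The learner *identifies* a class if each language of the class has a characteristic sample. Identification *from positive data* is defined in the same way, with positive samples only.

If the same representation is returned on all the samples containing \(CS\), the learner also converges in the sense of Gold (1967). Our lower bounds use a standard argument (de la Higuera, 1997).

**Lemma 1.** *Let \(CS\) and \(CS'\) be characteristic samples of two distinct languages \(L\) and \(L'\), for the same learner. Then \(CS\) is not a sample of \(L'\), or \(CS'\) is not a sample of \(L\).*

**Proof:** Otherwise their union is a sample of both languages, on which the learner must return a representation of each. □

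## 3. Defining languages with closed systems

### 3.1. Delimited systems

Apart from the width, the notions of this subsection are those of Eyraud et al. (2007). Two symbols \(\$\) and \(£\), not in \(\Sigma\), mark the ends of a string.

**Definition 2 (Hybrid DSRS).** A *rule* has the form \(\sigma l\tau\vdash\sigma r\tau\), with \(l,r\in\Sigma^*\), \(\sigma\in\{\lambda,\$\}\) and \(\tau\in\{\lambda,£\}\). Its *width* is \(|l|\). It is *hybrid* if \(|r|<|l|\), or if \(\sigma=\$\) and \(r\lhd l\). A *hybrid DSRS* is a finite set of hybrid rules.

For \(w,w'\in\Sigma^*\), we write \(w\vdash_R w'\), and say that \(R\) *rewrites* \(w\) into \(w'\), if replacing one occurrence of the left-hand side of \(R\) in \(\$w£\) by its right-hand side gives \(\$w'£\). A string is *irreducible* for a system \(\mathcal R\) if no rule of \(\mathcal R\) rewrites it. For an irreducible \(e\), the pair \(\langle\mathcal R,e\rangle\) *induces*

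\[\mathcal L(\mathcal R,e)=\{w\in\Sigma^*: w\vdash_{\mathcal R}^* e\}.\]

The size of the pair is the total length of \(e\) and of the rules. A hybrid step decreases a string for \(\lhd\), so \(e\) is the least string of the language.

We denote by \(\mathbb W_k\) the class of languages induced by hybrid DSRS's whose rules have width at most \(k\). Only finitely many languages of \(\mathbb W_k\) have a given least string.

A system is *almost nonoverlapping* (ANo) if, whenever two occurrences of left-hand sides overlap in a string, the two corresponding steps have the same result. We use Theorems 1 and 2 of Eyraud et al. (2007):

- In a hybrid DSRS \(\mathcal R\), a derivation from \(w\) has at most \((|w|+2)\,|\mathcal R|\) steps.
- An ANo DSRS is *Church-Rosser*: two strings derived from the same string have a common descendant.

Thus in a hybrid ANo DSRS each string has a unique irreducible descendant, its *normal form*, computable in polynomial time.

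A rule \(R\) is *applicable* to \(L\) if it rewrites some string of \(L\). A *witness* against \(R\) is a step \(w\vdash_R w'\) such that exactly one of \(w,w'\) is in \(L\). The rule is *consistent* w.r.t. \(L\) if there is no witness against it. The rules of a Church-Rosser system are consistent w.r.t. every language it induces.

Sides of rules are ordered by applying \(\lhd\) to their undelimited parts, ties being broken by \(u\prec\$u\prec u£\prec\$u£\). Rules are ordered by their left-hand sides, then by their right-hand sides. In particular, a smaller rule never has a greater width.

**Definition 3 (Closed DSRS).** A pair \(\langle\mathcal R,e\rangle\) is *closed* if \(\mathcal R\) is hybrid and ANo, and contains every hybrid rule that is smaller than its greatest rule, applicable to \(\mathcal L(\mathcal R,e)\) and consistent w.r.t. it. The language \(\mathcal L(\mathcal R,e)\) is then called closed. We count the empty system as closed.

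### 3.2. Three strings bound the width

For a nonempty language \(L\), let \(\kappa(L)\) be the length of its third smallest string, or of its greatest string if it has fewer than three.

**Theorem 1.** *Let \(L\) be induced by a closed pair \(\langle\mathcal R,e\rangle\). Every rule of \(\mathcal R\) applicable to \(L\) has width at most \(\kappa(L)\). In particular, \(L\in\mathbb W_{\kappa(L)}\).*

**Proof:** The bound is clear if \(L\) has at most two strings. Otherwise let \(w_1\lhd w_2\lhd w_3\) be its three smallest strings. The rules

\[\$w_3£\vdash\$w_1£\qquad\text{and}\qquad \$w_3£\vdash\$w_2£\]

are hybrid, applicable and consistent. If \(\mathcal R\) had a rule of width greater than \(|w_3|\), it would contain both of them, and so would not be ANo.

Finally, all the strings of a derivation ending in \(e\) belong to \(L\). Hence the rules that are not applicable can be removed without changing \(L\). □

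So only finitely many closed languages contain three given strings. Their learnability could now be obtained by enumeration, in the manner of Angluin (1980). However, there are doubly exponentially many systems of width \(k\), and such a learner becomes polynomial only by postponing its work, a trick discussed by Pitt (1989). The algorithm below neither enumerates systems nor postpones anything.

## 4. Algorithm

The algorithm HORIZON (Fig. 1) receives a positive sample \(S\) and a width \(k\). It runs each candidate rule backwards on \(S\). The *lifetime* of the rule is the length at which this first produces a string absent from \(S\). Each example is then scored by the longest-lived rule that rewrites it into another example, or by its own length if that is greater. The least score is the *horizon* \(h\), the length below which the sample is trusted to be complete.

---

**Algorithm 1: HORIZON**

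**Data:** a nonempty positive sample \(S\) and an integer \(k\)

**Result:** a hybrid DSRS and an irreducible string

1. Let \(e\) be the least string of \(S\).
2. The *candidates* are the hybrid rules of width at most \(k\) that rewrite some string of \(S\) into a string of \(S\), and do not rewrite \(e\).
3. For each candidate \(R\), let \(\mathrm{life}(R)=\min\{|w| : w\notin S,\ w\vdash_R w' \text{ for some } w'\in S\}\).
4. For each \(w\in S\setminus\{e\}\), let \(\mathrm{score}(w)\) be the maximum of \(|w|\) and of the lifetimes of the candidates that rewrite \(w\) into a string of \(S\).
5. Let \(h=\min\{\mathrm{score}(w):w\in S\setminus\{e\}\}\), and let \(\mathcal H\) be the set of candidates of lifetime at least \(h\).
6. Let \(\mathcal C\) be the set of rules of \(\mathcal H\) that rewrite no string of \(S\) shorter than \(h\) into a string outside \(S\). Sort it by \(\prec\).
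7. For each initial segment \(\mathcal R\) of \(\mathcal C\), starting from the empty one: if \(\mathcal R\) is ANo and every string of \(S\) has normal form \(e\), **return** \(\langle\mathcal R,e\rangle\).
8. **Return** \(\langle\mathcal H\cup\{\$w£\vdash\$e£ : w\in S\setminus\{e\},\ |w|\ge h\},\ e\rangle\).

---

**Fig. 1** The pseudo-code of HORIZON

**Theorem 2.** *HORIZON returns a hybrid DSRS and an irreducible string that induce a superset of \(S\). Its running time is bounded by a polynomial in the size of \(S\) that does not depend on \(k\).*

The proof, and all of Section 5, rest on the following description of the horizon.

**Lemma 2.**

1. *The languages \(\mathcal L(\mathcal H,e)\) and \(S\) have the same strings of length less than \(h\).*
2. *Let \(n\le\infty\). If a language \(K\in\mathbb W_k\) with least string \(e\) has the same strings of length less than \(n\) as \(S\), then \(n\le h\).*

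**Proof:** (1) Let \(w\in S\setminus\{e\}\) with \(|w|<h\). As \(\mathrm{score}(w)\ge h\), a rule of \(\mathcal H\) rewrites \(w\) into a smaller string of \(S\). By induction on \(\lhd\), we get \(w\in\mathcal L(\mathcal H,e)\).

Conversely, suppose that \(w\vdash_R w'\) with \(R\in\mathcal H\), \(w'\in S\) and \(|w|<h\). Then \(|w|<\mathrm{life}(R)\), so \(w\in S\). Since steps never increase length, induction on the length of a derivation to \(e\) gives the other inclusion.

(2) Write \(K=\mathcal L(\mathcal R,e)\), with rules of width at most \(k\), and let \(w\in S\setminus\{e\}\). We show that \(\mathrm{score}(w)\ge n\). This is clear if \(|w|\ge n\). Otherwise \(w\in K\), so \(w\vdash_R w'\) for some \(R\in\mathcal R\) and \(w'\in K\). As \(|w'|<n\), we have \(w'\in S\). Since \(e\) is irreducible for \(\mathcal R\), the rule \(R\) is a candidate.

Now let \(z\vdash_R z'\) with \(z'\in S\) and \(|z|<n\). Then \(z'\in K\), hence \(z\in K\), hence \(z\in S\). Thus \(\mathrm{life}(R)\ge n\), and \(\mathrm{score}(w)\ge n\). □

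**Proof of Theorem 2:** All the returned rules are hybrid, and none rewrites \(e\). The output of Step 7 accepts \(S\) by construction. That of Step 8 accepts it by Lemma 2(1) and the added rules.

A candidate is determined by two strings \(w,w'\in S\) and an occurrence of a substring in \(\$w£\). So there are polynomially many candidates, whatever \(k\) is. A lifetime is found by trying each occurrence of the right-hand side in the delimited examples, and Step 6 does the same with the left-hand side. In Step 7, the ANo condition is checked on pairs of rules, and normal forms are computed only for hybrid ANo systems. □

**Example.** Take the sample of the introduction, with \(k=\kappa(S)=4\). Each candidate deletes some \(a^ib^i\) from the centre of a string. Table 1 shows five of them.

**Table 1** Some lifetimes for \(S=\{a^nb^n: n=0,1,2,3,4,7\}\)

| Candidate | A shortest absent string that it rewrites into \(S\) | Lifetime |
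|---|---|---|
| \(ab\vdash\lambda\) | \(abab\) | 4 |
| \(aab\vdash a\) | \(aababb\) | 6 |
| \(aaab\vdash aa\) | \(aaababbb\) | 8 |
| \(aabb\vdash ab\) | \(a^5b^5\) | 10 |
| \(\$ab£\vdash\$£\) | none | \(\infty\) |

The five nonempty examples have scores \(\infty,\infty,10,10\) and \(14\), so \(h=10\). The two smallest rules of \(\mathcal C\) are \(\$ab£\vdash\$£\) and \(aabb\vdash ab\). Step 7 returns them, and they induce \(\{a^nb^n:n\ge0\}\).

## 5. Learning DSRS's from positive data

### 5.1. An identification result for a given width

Let \(L\in\mathbb W_k\) have least string \(e\). Let \(d_k(L)\) be the least \(d\ge|e|\) such that no other language \(K\in\mathbb W_k\) satisfies \(K^{\le d}=L^{\le d}\). It exists because any such \(K\) has least string \(e\), which leaves finitely many possibilities.

**Theorem 3.** *Let \(L\in\mathbb W_k\) and \(d=d_k(L)\). If \(L^{\le d}\subseteq S\subseteq L\), then HORIZON\((S,k)\) returns a representation of \(L\). Moreover, \(h\) is the least length of a string of \(L\setminus S\).*

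**Proof:** Let \(g\) be that least length, so that \(g>d\). Lemma 2(2) with \(K=L\) gives \(h\ge g\). By Lemma 2(1), the language \(\mathcal L(\mathcal H,e)\) therefore agrees with \(L\) up to length \(d\). It belongs to \(\mathbb W_k\), so it equals \(L\). Lemma 2(1) now says that \(L\) and \(S\) agree below \(h\), whence \(h=g\).

If Step 7 returns \(\mathcal R\), then \(S\subseteq\mathcal L(\mathcal R,e)\subseteq\mathcal L(\mathcal H,e)=L\). So \(\mathcal L(\mathcal R,e)\) also agrees with \(L\) up to length \(d\), and equals it. If Step 8 is reached, each added rule rewrites a string of \(L\) into \(e\), which \(\mathcal H\) can already do by a derivation. So the language is again \(L\). □

Every language that LARS identifies lies in some \(\mathbb W_k\), so one integer can replace all its counter-examples. The integer cannot be dropped for the union of the classes \(\mathbb W_k\), which falls under Gold's theorem.

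In the worst case, no learner can use shorter strings.

**Proposition 1.** *Fix \(k\) and \(e\), and let \(D\) be the maximum of \(d_k(L)\) over the languages of \(\mathbb W_k\) with least string \(e\). For HORIZON, each of these languages has a positive characteristic sample made of strings of length at most \(D\). If \(D>|e|\), then for any learner that identifies \(\mathbb W_k\), even with counter-examples, one of these languages has no characteristic sample made of strings shorter than \(D\).*

**Proof:** The first claim is Theorem 3. For the second, take \(L\) with \(d_k(L)=D\). Another language \(K\in\mathbb W_k\) agrees with \(L\) up to length \(D-1\ge|e|\), and so has least string \(e\). Apply Lemma 1 to \(L\) and \(K\). □

### 5.2. An identification result for closed systems

For closed languages, no width has to be supplied.

**Theorem 4.** *The learner \(S\mapsto\) HORIZON\((S,\kappa(S))\) identifies the closed languages from positive data in polynomial time. More precisely, for each closed language \(L\) there are an integer \(d\) and a closed pair \(\langle\mathcal R_L,e\rangle\) inducing \(L\) that is returned whenever \(L^{\le d}\subseteq S\subseteq L\). The system \(\mathcal R_L\) is contained in every closed system for \(L\).*

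**Proof:** Let \(k=\kappa(L)\), let \(e\) be the least string of \(L\), and let \(\mathcal A\) be the ordered set of all hybrid rules that are applicable to \(L\) and consistent w.r.t. it. None of these rules rewrites \(e\), since the result would be a smaller string of \(L\).

The applicable rules of any closed system for \(L\) form a finite initial segment of \(\mathcal A\) that induces \(L\). Let \(\mathcal R_L\) be the shortest initial segment that induces \(L\). It is contained in every closed system for \(L\). Hence it is ANo, and thus closed. By Theorem 1, its rules have width at most \(k\).

There are finitely many hybrid rules of width at most \(k\). Choose \(d\ge\max(k,d_k(L))\) so large that each applicable one rewrites a string of \(L^{\le d}\), and each inconsistent one has a witness made of strings of length at most \(d\). Let \(L^{\le d}\subseteq S\subseteq L\). Then \(\kappa(S)=k\). By Theorem 3, \(h\) is the least length in \(L\setminus S\), and \(h>d\).

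We claim that \(\mathcal C\) consists exactly of the rules of \(\mathcal A\) of width at most \(k\).

- Let \(R\in\mathcal A\) have width at most \(k\). It rewrites a string of \(L^{\le d}\) into another, so it is a candidate. Any string that it rewrites into \(S\) is in \(L\), so \(\mathrm{life}(R)\ge h\). It rewrites strings of \(S\) shorter than \(h\) into strings of \(L\) shorter than \(h\), which are in \(S\). Hence \(R\in\mathcal C\).
- A candidate outside \(\mathcal A\) is applicable, so it is inconsistent. It has a witness \(w\vdash w'\) with \(|w|\le d<h\). It is discarded in Step 5 if \(w'\in L\), and in Step 6 at the latest if \(w\in L\).

So \(\mathcal R_L\) is an initial segment of \(\mathcal C\), and it passes the test of Step 7. No shorter segment passes the test, since by Theorem 3 the output induces \(L\). The time bound is Theorem 2. □

By Theorem 3, the same learner identifies every language \(L\) that lies in \(\mathbb W_{\kappa(L)}\), closed or not. An example is \(\{w\in\{a,b\}^*:|w|_a\equiv|w|_b \bmod 3\}\). Its third string is \(ba\), and it is induced by \(e=\lambda\) and the rules \(\$aa\vdash\$b\), \(\$ab\vdash\$\), \(\$ba\vdash\$\), \(\$bb\vdash\$a\). Eyraud et al. (2007, Section 6.2) give this language as one that LARS fails to learn.

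## 6. On the worth of counter-examples

We now exhibit closed languages that LARS learns from short strings, but for which positive data must be uncomputably long.

Recall how LARS works. It goes through the substrings of the delimited positive examples in increasing order, and skips those that no longer occur in the current normal forms of these examples. For each remaining substring, it tries the smaller substrings as right-hand sides. It adds a rule if the system stays hybrid and ANo and no positive example gets the same normal form as a negative one. At the end, it adds rules that rewrite each remaining positive normal form into the least one.

### 6.1. Two systems that differ late

Let \(M\) be a deterministic Turing machine whose tape is infinite to the right, and which never moves left from the first cell. It has states \(Q\), tape alphabet \(\Gamma\) with blank \(\square\), initial state \(q_0\), and a total transition function \(\delta:Q\times\Gamma\to Q\times\Gamma\times\{\leftarrow,\rightarrow\}\). We say that \(M\) *halts* when it enters a distinguished state \(q_f\ne q_0\), for which \(\delta(q_f,c)=(q_f,c,\rightarrow)\).

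Our rules simulate \(M\) when they are read from right to left. As in Bennett (1973), each move leaves a record that allows it to be undone. The alphabet \(\Sigma\) is the disjoint union of:

- the *left letters* \(\Gamma\cup J\), where the set \(J\) of *fillers* consists of \(\circ\), \(\bullet\) and the letters \([q,c,i]\) for \(q\in Q\), \(c\in\Gamma\), \(i\in\{0,1\}\);
- the *right letters*, namely a copy \(\bar a\) of each left letter \(a\), and an end marker \(\diamond\);
- the *heads* \(\overrightarrow q\), which face right, and \(\overleftarrow q\) and \(\overleftarrow q{}'\), which face left, for \(q\in Q\);
- three letters \(\alpha\), \(\beta\) and \(\#\).

The system \(\mathcal P\) has the following rules.

| | Rules | Condition |
|---|---|---|
| (1) | \(b\,[q,c,0]\,\overrightarrow p\vdash\overrightarrow q\,\bar c\) and \(b\,[q,c,1]\,\overrightarrow p\vdash c\,\overleftarrow q\) | \(\delta(q,c)=(p,b,\rightarrow)\) |
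| (2) | \(\overleftarrow p\,\overline{[q,c,0]}\,\bar b\vdash\overrightarrow q\,\bar c\) and \(\overleftarrow p\,\overline{[q,c,1]}\,\bar b\vdash c\,\overleftarrow q\) | \(\delta(q,c)=(p,b,\leftarrow)\) |
| (3) | \(j\,{\circ}\,\overrightarrow q\vdash\overrightarrow q\,\bar j\) and \(\overleftarrow q\,\bar\circ\,\bar j\vdash j\,\overleftarrow q\) | \(q\in Q,\ j\in J\) |
| (4) | \(\overleftarrow q{}'\,\bar\square\,{\diamond}\vdash\overrightarrow q\,{\diamond}\) and \(a\,{\bullet}\,\overrightarrow q\vdash a\,\overleftarrow q{}'\) | \(q\ne q_f,\ a\in\Gamma\cup J\) |
| (5) | \(\alpha\alpha\beta\vdash\overrightarrow{q_f}\,{\diamond}\) | |

We write \(l_0\vdash r_0\) for rule (5). The system has three properties.

- **(P1)** Left-hand sides have length 3, right-hand sides have length 2, and neither contains \(\#\).
- **(P2)** Distinct rules have distinct right-hand sides. They also have distinct left-hand sides, since the middle letter determines the form of the rule and the three letters determine its parameters.
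- **(P3)** No left-hand side contains a right-hand side, and no nonempty proper suffix of a left-hand side is a prefix of one. Indeed, a left-hand side is two left letters followed by a head facing right, or a head facing left followed by two right letters, or \(\alpha\alpha\beta\).

In particular \(\mathcal P\) is hybrid and ANo.

For an input \(x\in\Gamma^*\), let \(c_0={\circ}\,\overrightarrow{q_0}\,\bar x\,{\diamond}\), which is irreducible. Each right-hand side consists of a head and the letter it faces. So a string with at most one head has at most one predecessor for \(\vdash_{\mathcal P}\), and this predecessor has at most one head too. Let \(c_{i+1}\) be the predecessor of \(c_i\), when there is one. Then \(|c_i|=|c_0|+i\).

**Lemma 3.** *If \(M\) does not halt on \(x\), the sequence \((c_i)\) is infinite and never uses rule (5). If \(M\) halts after \(t\) moves, the sequence ends at some \(c_s\) with \(s>t\), and rule (5) is used exactly in the step \(c_s\vdash c_{s-1}\).*

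**Proof:** Until rule (5) is used, \(c_i\) consists of left letters, a head, and right letters ending with \(\diamond\). Its letters from \(\Gamma\) and their copies spell the tape, up to trailing blanks. An unprimed head gives the state. The scanned cell is the first non-filler in the direction that the head faces, with \(\diamond\) standing for a new blank.

Read backwards, rules (3) carry the head over one intervening filler at a time. If it reaches \(\diamond\) in a state other than \(q_f\), the two rules (4) put a blank in front of it. Then a rule (1) or (2) performs one move of \(M\). Since \(M\) never leaves its tape, the initial \(\circ\) stays to the left of the head and the process never blocks.

In state \(q_f\), the head reaches \(\diamond\) after finitely many steps, and rule (5) removes it. The resulting string has no predecessor. □

Let \(y_1,\dots,y_m\) list, without repetition, all the strings over \(\Sigma\) of length at most 2, with \(y_1=r_0\). Define

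\[e_x=y_1\#y_2\#\cdots y_m\#\,c_0\,\#\#\#,\]

\[\mathcal T=\mathcal P\cup\{\$l_0\vdash\$r_0\},\qquad \mathcal T'=\mathcal T\setminus\{l_0\vdash r_0\}.\]

Both systems are hybrid and ANo, and do not depend on \(x\). The string \(e_x\) is irreducible and has length \(|x|+O(1)\). Put

\[L_x=\mathcal L(\mathcal T,e_x)=\mathcal L(\mathcal P,e_x),\qquad L'_x=\mathcal L(\mathcal T',e_x).\]

Call *blocks* the maximal substrings without \(\#\). The rules act on each block separately. By (P3), the strings of \(L_x\) are obtained from \(e_x\) by replacing \(c_0\) with some \(c_i\), and replacing any of the blocks that are right-hand sides with their left-hand sides. Only the first block of \(e_x\) equals \(r_0\), so the same description holds for \(L'_x\), except that \(c_s\) is excluded. This gives:

- **(P4)** If \(M\) does not halt on \(x\), then \(L'_x=L_x\). If it halts after \(t\) moves, then \(L'_x\subsetneq L_x\), and all the strings of the difference are longer than \(t\).

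The purpose of the list \(y_1,\dots,y_m\) is to make every unwanted rule inconsistent. Write \(e_x=r_0\#v\) and \(e'_x=l_0\#v\). Both strings belong to \(L'_x\).

**Lemma 4.** *Let \(R\notin\mathcal T\) be a hybrid rule of width at most 3 that is applicable to \(L_x\). Then a step of \(R\) links \(e_x\) or \(e'_x\), in one direction or the other, to a string outside \(L_x\) of length at most \(|e_x|+3\).*

**Proof:** The strings of \(L_x\) are longer than 3, so \(R\) does not carry both delimiters. There are three cases.

1. *\(R\) is \(l\vdash r\).* Then \(r=y_i\) for some \(i\). Replace this item of the list by \(l\) in \(e_x\), obtaining \(z\) with \(z\vdash_R e_x\). If \(l\) is not a left-hand side of \(\mathcal P\), then \(z\) is irreducible and differs from \(e_x\). If \(l\vdash r'\) is in \(\mathcal P\), then \(r'\neq r\), and the normal form of \(z\) is \(e_x\) with \(r'\) in place of \(y_i\). In both cases \(z\notin L_x\).

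2. *\(R\) is \(l£\vdash r£\).* Every string of \(L_x\) ends with \(\#\#\#\), so \(R\) rewrites \(e_x\). The result is smaller than \(e_x\), hence outside \(L_x\).

3. *\(R\) is \(\$l\vdash\$r\).* Every string of \(L_x\) begins with \(r_0\#\) or \(l_0\). If \(l\) is a prefix of \(r_0\#\), then \(R\) rewrites \(e_x\), and we conclude as in Case 2. Otherwise \(l_0=lu\), and \(e'_x\vdash_R z=ru\#v\), where \(|ru|\le3\) and \(ru\ne l_0\).
   - If \(ru\) is a left-hand side of \(\mathcal P\), its right-hand side is not \(r_0\), by (P2). So the normal form of \(z\) is not \(e_x\).
   - If it is not, then \(z\) is irreducible, and \(z\in L_x\) would force \(ru=r_0\). As \(l_0\) and \(r_0\) end with different letters, this would give \(u=\lambda\) and \(R\in\mathcal T\), which is excluded. □

**Lemma 5.** *The pair \(\langle\mathcal T,e_x\rangle\) is closed. The pair \(\langle\mathcal T',e_x\rangle\) is closed if and only if \(M\) halts on \(x\).*

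**Proof:** We have \(\{e_x,e'_x\}\subseteq L'_x\subseteq L_x\). So by Lemma 4, for either language, every applicable and consistent hybrid rule of width at most 3 is in \(\mathcal T\). This proves the first claim.

The rule \(l_0\vdash r_0\) is applicable to \(L'_x\) and smaller than the rule \(\$l_0\vdash\$r_0\) of \(\mathcal T'\). Hence \(\langle\mathcal T',e_x\rangle\) is closed exactly when \(l_0\vdash r_0\) is inconsistent w.r.t. \(L'_x\). If \(M\) does not halt, then \(L'_x=L_x\) and the rule is consistent. If \(M\) halts, putting \(c_s\) and \(c_{s-1}\) in place of \(c_0\) in \(e_x\) gives a witness against it. □

**Lemma 6.** *LARS returns \(\langle\mathcal P,e_x\rangle\) on every sample of \(L_x\) that contains, with their labels, all the strings of length at most \(|e_x|+3\).*

**Proof:** We show by induction along the run that LARS adds exactly the rules of \(\mathcal P\), each in its turn. As long as this holds, its rules are consistent. So the normal forms of the positive examples stay in \(L_x\), and every rule it tries is applicable.

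Let \(l\vdash r\) be in \(\mathcal P\). Replacing the block \(r\) of \(e_x\) by \(l\) gives a positive example that no other rule of \(\mathcal P\) rewrites. So \(l\) still occurs when its turn comes, and \(l\vdash r\) is tried. It is accepted, because \(\mathcal P\) is ANo and its rules are consistent. The left-hand side \(\$l_0\) comes after \(l_0\), and is therefore skipped.

Any other tried rule of width at most 3 has a witness in the sample, by Lemma 4. If adding it left the system ANo, the two strings of the witness would get the same normal form. So it is rejected.

Once width 3 is passed, all the positive examples have normal form \(e_x\). A hybrid rule tried later rewrites \(e_x\) into a smaller string, which is a negative example. It is rejected for the same reason. No rule is added at the end. □

### 6.2. The size of characteristic samples

**Theorem 5.** *Suppose that \(M\) halts on \(x\) after \(t\) moves. Then \(L_x\) and \(L'_x\) have closed representations of size \(|x|+O(1)\), and:*

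1. *For LARS, \(L_x\) has a characteristic sample made of strings of length at most \(|x|+O(1)\).*
2. *For any learner that identifies the closed languages from positive data, every characteristic sample of \(L_x\) contains a string longer than \(t\).*
3. *For any learner that identifies the closed languages, with counter-examples allowed, one of \(L_x\) and \(L'_x\) has a string longer than \(t\) in each of its characteristic samples.*

**Proof:** Closedness is Lemma 5, and (1) is Lemma 6. For (2), every positive sample of \(L'_x\) is a sample of \(L_x\). By Lemma 1, a characteristic sample of \(L_x\) must then meet \(L_x\setminus L'_x\), and (P4) applies. For (3), the two languages agree up to length \(t\), and Lemma 1 applies again. □

Now take for \(M\) a machine whose halting problem is undecidable. No computable function of \(|x|\) bounds \(t\) on the halting inputs. So the gap between (1) and (2) has no computable bound, and (3) gives the following.

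**Corollary 1.** *There is an alphabet over which no learner identifies the closed languages with characteristic samples bounded by a computable function of the size of a closed representation. This holds even for rules of width 3, with counter-examples and with unlimited running time.*

The lack of a polynomial bound on the data of LARS is thus a property of the class, and not a defect of the algorithm. Nor does it help to let the bound depend on the shortest strings that exercise the rules, as in some paradigms surveyed by Eyraud, Heinz and Yoshinaka (2016). Indeed, each rule of \(\mathcal T\) or \(\mathcal T'\) rewrites a string of its language of length \(|e_x|+1\).

Lemma 5, its proof and (P4) also confirm three suspicions of Eyraud et al. (2007, Section 6.1).

**Corollary 2.** *For hybrid ANo DSRS's, it is undecidable whether a pair \(\langle\mathcal R,e\rangle\) is closed, whether a rule is consistent w.r.t. its language, and whether two pairs induce the same language. This remains true when the rules are fixed and only \(e\) varies.*

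### 6.3. Closed languages and the Chomsky hierarchy

Eyraud et al. (2007, Section 6.2) conjectured that LARS learns only context-free languages. Rewriting without non-terminals has since been shown to go beyond that class (Černo & Mráz, 2010; Latteux & Roos, 2015). Our construction shows that this happens within the closed languages, and on targets that LARS itself identifies.

**Theorem 6.** *There is a closed language, identified by LARS, that is not context-free, nor even multiple context-free.*

**Proof:** Take \(\Gamma=\{\square\}\), \(x=\square\square\), \(\delta(q_0,\square)=(q_1,\square,\rightarrow)\) and \(\delta(q_1,\square)=(q_0,\square,\leftarrow)\). This machine shuttles between two cells. By Lemmas 5 and 6, \(L_x\) is closed and LARS identifies it.

Suppose that the head directly faces one of the two cells, with \(f\) fillers between them. One step makes the move and \(f\) more cross the fillers. The head then faces the other cell, with \(2f+1\) fillers between them. Initially \(f=0\), so the head of \(c_i\) directly faces a cell exactly when \(i=2^n-1\) for some \(n\ge0\).

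Intersect \(L_x\) with the regular set of strings \(y_1\#\cdots y_m\#\,c\,\#\#\#\) in which \(c\) has no \(\#\) and contains a head directly facing \(\square\) or \(\bar\square\). The lengths in the intersection are the numbers \(|e_x|+2^n-1\), which do not form an ultimately periodic set. But multiple context-free languages, which include the context-free ones, are closed under intersection with regular sets and are semilinear (Seki et al., 1991). □

By Theorem 4, this language is also identified from positive data.

## 7. Conclusion and future work

Counter-examples are not needed to identify the closed languages. Three strings bound the width of the rules, and a sufficiently rich positive sample then reveals the length below which it is complete. For systems of a given width, counter-examples do not even reduce the worst-case length of the data. On individual closed targets, however, they can reduce it by more than any computable function.

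Two questions remain. Our lower bounds use a fixed but large alphabet, and we do not know whether they hold for closed languages over two letters. Also, the guarantees for HORIZON assume that all the short strings of the target are present. A notion of lifetime that tolerates a few absences would be needed for randomly drawn data.
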